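# The Exact Cost of the Safety Radius in Subspace Acceleration for Group-Sparse Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FaRSA-Group method of Curtis, Dai, and Robinson applies Newton steps only to groups of variables that lie outside a safety radius, proportional to the $p$th power of the reduced gradient norm. Its known iteration bound is $O(\epsilon^{-(2+p)})$. We determine the true worst-case exponent for every $p>0$. For bounded Hessian approximations it is $2+p$ when $p\le1$, $3$ when $1\le p\le4$, and $1+p/2$ when $p\ge4$. When the Newton system contains the Hessian of the regularizer and is solved accurately enough, the exponent is $\max\{2,1+p/2\}$. Thus $p=2$, the value used in practice, is the largest for which the method matches the proximal gradient method. On convex problems with bounded level sets, each exponent drops by exactly one. The matching examples have quadratic losses and at most five variables. We also give a variant with no safety radius that attains the proximal gradient rates and remains locally superlinear.

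## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+r(x),\qquad r(x):=\sum_{i=1}^m\lambda_i\|[x]_i\|,\tag{1}$$

where $f$ is smooth, each $\lambda_i$ is positive, and the subvectors $[x]_1,\dots,[x]_m$ partition $x$ into groups.

Newton's method can be applied to the nonzero groups, but its model deteriorates as a group nears the origin. The FaRSA-Group method of Curtis, Dai, and Robinson [1] therefore admits a group to the Newton subspace only if its norm is at least a multiple of $\|g\|^p$, where $g$ is a reduced gradient. The remaining groups receive proximal gradient (PG) steps. The resulting bound of $O(\epsilon^{-(2+p)})$ iterations is worse than the PG bound $O(\epsilon^{-2})$ and suggests a small $p$. Yet the successful experiments in [1] use $p=2$.

We ask what the safety radius really costs, and whether it is needed. The answer depends on the matrix $H_k$ in the Newton system. The complexity theorem in [1] takes $H_k$ to be *bounded*. The local analysis and the code in [1] use *curved* matrices $H_k=B_k+\nabla^2r(x_k)$, which admit no uniform bound. For curved matrices we require a mild residual condition, which is met by the target $\|g\|^{3/2}$ used in that code.

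We prove that the worst-case iteration count is $\Theta(\epsilon^{-\nu})$, with $\nu$ as follows (Theorems 4.1 and 5.1).

| | $0<p\le1$ | $1\le p\le2$ | $2\le p\le4$ | $p\ge4$ |
|---|---|---|---|---|
| upper bound in [1], bounded $H_k$ | $2+p$ | $2+p$ | $2+p$ | $2+p$ |
| exact exponent, bounded $H_k$ | $2+p$ | $3$ | $3$ | $1+p/2$ |
| exact exponent, curved $H_k$ | $2$ | $2$ | $1+p/2$ | $1+p/2$ |

These exponents hold over problems with bounded initial objective gap, with or without convexity. Over convex problems with bounded initial level set, the count is $\Theta(\epsilon^{1-\nu})$. For curved matrices and $p=2$, it is therefore $\Theta(\epsilon^{-1})$.

The bound in [1] also contains a factor $m+1$. We show that this factor is unavoidable when $1<p\le2$ (Theorem 5.2). We then modify the method so that both the factor and the radius disappear (Theorems 4.2 and 4.3).

### 1.1 State-of-the-art methods and bounds

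**Reduced-space and two-metric methods.** FaRSA-Group extends the $\ell_1$ method of [2]. We know of no earlier improvement of its exponent, and of no lower bound. Its radius plays the role of the $\epsilon$-active set in Bertsekas's two-metric projection method [3]. For bound constraints, Wu and Xie [4] state an $O(\epsilon^{-3})$ bound for that method and prove $O(\epsilon^{-2})$ after rescaling the direction. They treat the $\ell_1$-norm in [5]. In these polyhedral settings the nonsmooth term has no curvature, whereas both obstructions found here come from the rotation of a group about the origin. Newton methods for sums of Euclidean norms go back at least to the work of Overton [6].

**Safeguarded Newton methods.** Methods such as [7, 8] take a PG step before every Newton-type step, and so obtain the PG decrease by construction. The Newton iterations studied here take no such step. We show that the projected Newton search produces that decrease itself.

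**Borrowed ideas.** The count of iterations that create zeros follows [1], as does the outline of our local analysis. Comparing a variable with its own gradient to control the effect of zeroing it is familiar from active-set estimates [9]. Selecting blocks by model decrease is the Gauss–Southwell-q rule of Tseng and Yun [10]. Asl and Overton [11] analyze Armijo zigzagging near a kink. Cartis, Gould, and Toint [12] build slow examples by prescribing derivatives at the iterates.

### 1.2 Notation and assumptions

Norms are Euclidean. Index sets $\mathcal I\subseteq\{1,\dots,m\}$ refer to groups, and $[x]_{\mathcal I}$ and $\nabla_{\mathcal I}$ denote the corresponding subvector and partial gradient. The map $P_{\mathcal I}$ sets the groups outside $\mathcal I$ to zero. We write $\lambda_{\min}:=\min_i\lambda_i$ and $\Lambda:=(\sum_i\lambda_i^2)^{1/2}$, so that $r$ is $\Lambda$-Lipschitz.

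**Assumption 1.1.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $F$ is bounded below.

This assumption is always in force. Convexity is assumed only where stated. We put $\Delta(x):=F(x)-\inf F$ and $\Delta_k:=\Delta(x_k)$.

### 1.3 Organization

Section 2 collects facts about PG steps and the Euclidean norm. Section 3 states the two algorithms. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 records what remains open.

## 2 Preliminaries

The two lemmas of this section are proved in Appendix A. For $\alpha\in(0,1]$, the PG step $s=s(x,\alpha)$ is defined by letting $[s]_i$ minimize

$$Q_i(h):=\nabla_if(x)^Th+\tfrac1{2\alpha}\|h\|^2+\lambda_i\|[x]_i+h\|-\lambda_i\|[x]_i\|.$$

In particular, $[x+s]_i\ne0$ if and only if $\|[x]_i-\alpha\nabla_if(x)\|>\alpha\lambda_i$. The *model decrease* on $\mathcal I$ is $D_{\mathcal I}:=-\sum_{i\in\mathcal I}Q_i([s]_i)$, and $D$ denotes its value for the set of all groups. The first lemma lists standard estimates (cf. [13]).

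**Lemma 2.1.** *The following hold.*

*(i) $D_{\mathcal I}\ge\|[s]_{\mathcal I}\|^2/(2\alpha)$, and for $\beta\in(0,1]$,*
$$F(x)-F(x+\beta P_{\mathcal I}s)\ge\beta D_{\mathcal I}+\tfrac\beta2\left(\tfrac1\alpha-\beta L\right)\|[s]_{\mathcal I}\|^2.$$

*(ii) If $[x]_i\neq0$, then $\|[s]_i\|\le\|\nabla_iF(x)\|$.*

*(iii) $\|\nabla f(x)\|\le\Lambda+\sqrt{2L\Delta(x)}$.*

*(iv) If $f$ is convex and $x$ is within distance $R>0$ of a minimizer of $F$, then*
$$\Delta(x)\le(2\Lambda+R/\alpha)\|s\|\quad\text{and}\quad D\ge\tfrac12\min\{\Delta(x),\ \alpha\Delta(x)^2/R^2\}.$$

The second lemma bounds the error made by linearizing the norm.

**Lemma 2.2.** *Let $v=tu$ with $t>0$ and $\|u\|=1$, and let $h=au+w$ with $w\perp u$. Define $E(v,h):=\|v+h\|-t-a\ge0$.*

*(i) $\|w\|^2\le2\|v+h\|\,E(v,h)$.*

*(ii) If $a\ge-t/2$, then $E(v,h)\le\|w\|^2/t$.*

*(iii) If $a\ge-t$, then $E(v,h)\le\|w\|$ and $E(v,h)\le3\|h\|\|w\|/(t+\|h\|)$.*

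*(iv) If $a<-t$ and every point of the segment $[v,v+h]$ has norm greater than $\rho$, then $\|w\|>\rho$.*

*(v) If every point of $[v,v+h]$ has norm at least $t\sin\theta>0$, then $E(v,h)\le\|w\|^2/(2t\sin^3\theta)$.*

## 3 Algorithm Framework

### 3.1 Main algorithm (Algorithm 1)

Algorithm 1 is FaRSA-Group as given in the July 2020 version of [1], with its subroutines merged.

> **Algorithm 1.** Fix $\varphi,\alpha_0\in(0,1]$; $\xi,\eta,\zeta\in(0,1)$; $\kappa_1,\kappa_2,p>0$; $\theta\in(0,\pi/2)$; and $q\in[1,2]$. For $k=0,1,\dots$, perform Step 1 and then either Step 2 or Step 3.
>
> **Step 1 (partition).** Compute $s_k=s(x_k,\alpha_k)$. Let $\bar{\mathcal I}_k$ consist of the groups with $[x_k]_i\ne0$, $[x_k+s_k]_i\neq0$, and
> $$\|[x_k]_i\|\ge\kappa_1\|\nabla_iF(x_k)\|.\tag{2}$$
> Let $\mathcal I_k^{\rm cg}$ consist of those $i\in\bar{\mathcal I}_k$ for which
> $$\|[x_k]_i\|\ge\kappa_2\|\nabla_{\bar{\mathcal I}_k}F(x_k)\|^p,\tag{3}$$
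> and let $\mathcal I_k^{\rm pg}$ contain all other groups. Put $\chi_k^{\rm cg}=\|[s_k]_{\mathcal I_k^{\rm cg}}\|$, $\chi_k^{\rm pg}=\|[s_k]_{\mathcal I_k^{\rm pg}}\|$, and $\chi_k=\max\{\chi_k^{\rm cg},\chi_k^{\rm pg}\}$. Stop if $\chi_k=0$.
>
> **Step 2 (Newton iteration, if $\chi_k^{\rm pg}\le\chi_k^{\rm cg}$).** Choose $\mathcal I_k\subseteq\mathcal I_k^{\rm cg}$ with $\|[s_k]_{\mathcal I_k}\|\ge\varphi\chi_k$, and put $g_k=\nabla_{\mathcal I_k}F(x_k)$. Choose $H_k\succ0$, $\mu_k\in(0,1]$, and a direction $d_k$ supported on $\mathcal I_k$ such that
> $$g_k^Td_k\le-\frac{\|g_k\|^4}{g_k^TH_kg_k},\qquad g_k^Td_k+\tfrac12d_k^TH_kd_k\le0,\qquad\|H_kd_k+g_k\|\le\mu_k\|g_k\|^q.\tag{4}$$
> For $i\in\mathcal I_k$, set
> $$\bar\rho_{k,i}=\min\Big\{\max\big\{\kappa_1\|\nabla_iF(x_k)\|,\ \kappa_2\|\nabla_{\mathcal I_k^{\rm cg}}F(x_k)\|^p\big\},\ \|[x_k]_i\|\sin\theta\Big\}.$$
> Call $i$ *captured* at $\beta$ if the segment from $[x_k]_i$ to $[x_k+\beta d_k]_i$ contains a point of norm at most $\bar\rho_{k,i}$. Let $y(\beta)$ be $x_k+\beta d_k$ with its captured groups set to zero. Let $\beta_k$ be the first $\beta\in\{1,\xi,\xi^2,\dots\}$ for which one of the following holds:
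>
> - some group is captured and $F(y(\beta))\le F(x_k)$ (a *zeroing* iteration);
> - no group is captured and $F(y(\beta))\le F(x_k)+\eta\beta g_k^Td_k$ (a *descent* iteration).
>
> Set $x_{k+1}=y(\beta_k)$ and $\alpha_{k+1}=\alpha_k$.
>
> **Step 3 (PG iteration, otherwise).** Choose $\mathcal I_k\subseteq\mathcal I_k^{\rm pg}$ with $\|[s_k]_{\mathcal I_k}\|\ge\varphi\chi_k$. Set $x_{k+1}=x_k+\beta P_{\mathcal I_k}s_k$ for the first $\beta\in\{1,\xi,\dots\}$ that lowers $F$ by at least $\eta\beta\|[s_k]_{\mathcal I_k}\|^2/\alpha_k$. Set $\alpha_{k+1}=\alpha_k$ if $\beta=1$, and $\alpha_{k+1}=\zeta\alpha_k$ otherwise.

The right-hand side of (3) is the safety radius. We measure complexity by

$$N_\epsilon:=\min\{k:\chi_k\le\epsilon\}.$$

The quantity bounded in [1] is the total number of iterations with $\chi_k>\epsilon$. It is at least $N_\epsilon$, so our lower bounds apply to it as well.

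### 3.2 A variant without a safety radius (Algorithm 2)

> **Algorithm 2.** Run Algorithm 1 with three changes.
>
> 1. Omit test (3), and set $\bar\rho_{k,i}=\|[x_k]_i\|\sin\theta$.
> 2. In Step 2, accept $\beta$ if and only if $F(y(\beta))\le F(x_k)+\eta\beta g_k^Td_k$, whether or not a group is captured.
> 3. In defining $\chi_k^{\rm cg}$ and $\chi_k^{\rm pg}$ and in choosing $\mathcal I_k$, replace $\|[s_k]_{\mathcal I}\|$ by $\sqrt{D_{\mathcal I}}$.

The parameters $\kappa_2$ and $p$ no longer appear. Computing the model decreases costs $O(n)$ operations.

## 4 Analysis

Within a Newton iteration we usually drop the index $k$ and write

$$\gamma=\|g\|,\qquad\delta=-g^Td,\qquad e=Hd+g,\qquad W=\nabla^2_{\mathcal I\mathcal I}r(x).$$

For $i\in\mathcal I$, decompose $[x]_i=t_iu_i$ and $[d]_i=a_iu_i+w_i$ as in Lemma 2.2. Then

$$[Wd]_i=\lambda_iw_i/t_i,\qquad d^TWd=\sum_{i\in\mathcal I}\lambda_i\|w_i\|^2/t_i.\tag{5}$$

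Fix $0<\mu_{\min}\le\mu_{\max}$. We consider two alternative assumptions on the Newton iterations. The first is the one made in [1].

**Assumption B (bounded matrices).** $\mu_{\min}I\preceq H_k\preceq\mu_{\max}I$.

**Assumption C (curved matrices).** $H_k=B_k+W_k$ with $\mu_{\min}I\preceq B_k\preceq\mu_{\max}I$, and $\|e_k\|^2\le K\delta_k$ for a constant $K\ge0$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the constants of the algorithm and on $L$, $\mu_{\min}$, $\mu_{\max}$, $K$, and $\lambda_{\min}$. Under Assumption B they may also depend on $m$ and $\Lambda$.

In either algorithm $[s]_{\mathcal I}\ne0$, so $\gamma>0$ by Lemma 2.1(ii). Under either assumption, (4) then gives

$$\delta>0,\qquad\mu_{\min}\|d\|^2\le d^THd\le2\delta.\tag{6}$$

No group is captured for small $\beta$, so the search in Step 2 terminates. Neither algorithm ever increases $F$. For Algorithm 1, Lemma 2.1 and (3) also give

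$$\gamma\ge\varphi\chi_k,\qquad D_{\mathcal I_k}\ge\tfrac12\varphi^2\chi_k^2,\qquad t_i\ge\bar\rho_i\ge\kappa_2\gamma^p\sin\theta.\tag{7}$$

The middle inequality holds in PG iterations too. Those iterations are handled as in [1].

**Lemma 4.1.** *In either algorithm, the search in Step 3 terminates and $\alpha_k\ge\alpha_{\min}:=\min\{\alpha_0,2\zeta(1-\eta)/L\}$. At most $c_\downarrow:=\log(\alpha_0/\alpha_{\min})/\log(1/\zeta)$ iterations reduce $\alpha_k$. Every other PG iteration lowers $F$ by at least $D_{\mathcal I_k}/(1+L/(2\eta))$.*

*Proof.* By Lemma 2.1(i), the step size $\beta$ is accepted whenever $\alpha_k\beta L\le2(1-\eta)$. This proves the first two sentences. If $\beta=1$ is accepted, the decrease $\Gamma$ satisfies $\Gamma\ge\eta\|[s]_{\mathcal I}\|^2$ and $\Gamma\ge D_{\mathcal I}-\frac L2\|[s]_{\mathcal I}\|^2$. Together these give the last claim. ∎

Exact solves satisfy Assumption C with $K=0$. The next lemma shows that the tolerance in (4) also suffices when $q\ge3/2$.

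**Lemma 4.2.** *If $H=B+W$ with $0\prec B\preceq\mu_{\max}I$, and $q\ge3/2$, then $\|e\|^2\le K\delta$, where*
$$K=G^{2q-3}(\mu_{\max}G+\Lambda/\kappa_1),\qquad G=2\Lambda+\sqrt{2L\Delta_0}.$$

*Proof.* By (2), $g^TWg\le\sum_i\lambda_i\|[g]_i\|^2/t_i\le\Lambda\gamma/\kappa_1$. Hence (4) yields $\delta\ge\gamma^3/(\mu_{\max}\gamma+\Lambda/\kappa_1)$ and $\|e\|^2\le\gamma^{2q}$. Finally, $\gamma\le G$ by Lemma 2.1(iii). ∎

Test (2) does not enter the complexity bound in [1], but it is central here. Its first consequence is that zeroing the captured groups has only a second-order cost.

**Lemma 4.3.** *Under either assumption and in either algorithm,*
$$F(y(\beta))-F(x)\le-\beta\delta+C_0\beta^2\delta+S(\beta),\qquad S(\beta):=\sum_{i\in\mathcal I\text{ not captured at }\beta}\lambda_iE([x]_i,\beta[d]_i),$$
*where $C_0>0$ depends only on $L$, $\kappa_1$, $\theta$, and $\mu_{\min}$.*

*Proof.* With $h=y(\beta)-x$, smoothness of $f$ gives
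$$F(x+h)-F(x)\le g^Th+\tfrac L2\|h\|^2+\sum_{i\in\mathcal I}\lambda_iE([x]_i,[h]_i).$$
An uncaptured group has $[h]_i=\beta[d]_i$. A captured group has $[h]_i=-[x]_i$, so its term in the sum vanishes. It also satisfies $t_i\le c_\theta\beta\|[d]_i\|$ with $c_\theta=1/(1-\sin\theta)$. Therefore $\|h\|\le c_\theta\beta\|d\|$. By (2), each captured group satisfies
$$\big|[g]_i^T([h]_i-\beta[d]_i)\big|\le\frac{t_i}{\kappa_1}\big(t_i+\beta\|[d]_i\|\big)\le\frac{2c_\theta^2}{\kappa_1}\beta^2\|[d]_i\|^2.$$
Sum these bounds and apply (6). ∎

### 4.1 Complexity result

This subsection concerns Algorithm 1. Define

$$\nu_B:=\min\{2+p,\ \max\{3,\,1+p/2\}\},\qquad\nu_C:=\max\{2,\,1+p/2\}.$$

Call a descent iteration *short* if its step size satisfies $\beta<\beta_{\rm s}:=\xi\min\{1,(1-\eta)/(2C_0)\}$. In a short iteration the trial $\beta':=\beta/\xi$ was rejected. Under either acceptance rule this implies $F(y(\beta'))>F(x)-\eta\beta'\delta$, so Lemma 4.3 gives

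$$S(\beta')\ge\tfrac12(1-\eta)\beta'\delta.\tag{8}$$

We say that group $i$ has a *near miss* if $\beta'a_i<-t_i$ and $i$ is not captured at $\beta'$. Such a group travels past the origin without meeting its ball. By Lemma 2.2(iv) and (7), it satisfies

$$\beta'\|w_i\|\ge c\gamma^p.\tag{9}$$

We first treat Assumption B. Let $\ell:=\beta\|d\|$ be the length of the accepted step. From (4), (6), and $\delta\le\gamma\|d\|$, we obtain $\delta\ge c\gamma^2$ and $c\gamma\le\|d\|\le C\gamma$. Hence

$$\beta\delta\ge c\gamma\ell.\tag{10}$$

For $i\in\mathcal I$, define $\omega_i:=\beta\|w_i\|/(t_i+\ell)$. Then

$$\omega_i\le1,\qquad(t_i+\ell)\omega_i\le\ell.\tag{11}$$

Let $u_i'$ be the unit vector along $[x+\beta d]_i$. Its component orthogonal to $u_i$ has norm at least $\omega_i$, so $\|u_i'-u_i\|\ge\omega_i$. The next lemma says that a short step must rotate some group.

**Lemma 4.4.** *Under Assumption B, every short iteration has a group $i\in\mathcal I$, called a blocking group, that satisfies one of the following:*

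*(a) $\omega_i\ge c\gamma$;*

*(b) $t_i\le\ell/\xi$ and $(t_i+\ell)\omega_i\ge c\gamma^p$.*

*Proof.* A group with a near miss has $t_i<\beta'\|d\|=\ell/\xi$, and so satisfies (b) by (9). Suppose there is no near miss. Then Lemma 2.2(iii) applies to every term of $S(\beta')$. Since $\|\beta'[d]_i\|\le\ell/\xi$, it gives
$$E([x]_i,\beta'[d]_i)\le\frac{3(\ell/\xi)\,\beta'\|w_i\|}{t_i+\ell/\xi}\le\frac{3\ell\omega_i}{\xi^2}.$$
Thus $S(\beta')\le C\ell\max_i\omega_i$. By (8) and (10), $S(\beta')\ge c\gamma\ell$, and (a) follows. ∎

A small group that has been rotated fails test (2) until the iterate has moved far enough for $\nabla f$ to compensate. This limits how often it can block.

**Lemma 4.5.** *Let Assumption B hold and let $\sigma\in(0,1]$. Any $m+1$ consecutive iterations that are all descent iterations with $\chi_k\ge\sigma$ lower $F$ by a total of at least $c\sigma^{\nu_B}$.*

*Proof.* Let $\mathcal L$ be the sum of their step lengths. By (7) and (10), the total decrease is at least $c\sigma\mathcal L$. It therefore suffices to prove $\mathcal L\ge c\sigma^{\nu_B-1}$. An iteration that is not short has $\ell\ge c\sigma$, which is enough. So assume that all are short.

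Consider any one of them and its blocking group. By (7) and (11), case (a) gives $\ell\ge t_i\omega_i\ge c\gamma^{1+p}$, and case (b) gives $\ell\ge c\gamma^p$. In both cases,
$$\mathcal L\ge c\sigma^{1+p}.\tag{12}$$

Next, some group $i$ blocks in two of the $m+1$ iterations. Let $k$ be the earlier one, and let $k'$ be the first iteration after $k$ with $i\in\mathcal I_{k'}$. Then $k'$ is among the $m+1$ iterations, $[x_{k'}]_i=[x_{k+1}]_i$, and $\|x_{k'}-x_k\|\le\mathcal L$. In the notation of iteration $k$,
$$\lambda_i(u_i'-u_i)=\nabla_iF(x_{k'})-\nabla_iF(x_k)-\big(\nabla_if(x_{k'})-\nabla_if(x_k)\big).$$
Group $i$ passes test (2) at both $k$ and $k'$. Hence $\lambda_i\omega_i\le(2t_i+\ell)/\kappa_1+L\mathcal L$, and so
$$\omega_i\le C(t_i+\mathcal L).$$
In case (a), multiply by $\omega_i$ and use (11) to get $c\gamma^2\le\omega_i^2\le C\mathcal L$. In case (b), $t_i\le\mathcal L/\xi$, so $c\gamma^p\le(t_i+\ell)\omega_i\le C\mathcal L^2$. Therefore
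$$\mathcal L\ge c\,\sigma^{\max\{2,\,p/2\}}.\tag{13}$$
The stronger of (12) and (13) is the required bound. ∎

We now turn to Assumption C. Although $H$ may be arbitrarily large, it is large only in directions in which the PG step also gains little.

**Lemma 4.6.** *Under Assumption C, in either algorithm, $\delta\ge cD_{\mathcal I}$, where $c$ depends only on $\kappa_1$, $\mu_{\min}$, $\mu_{\max}$, and $K$.*

*Proof.* Write $s$ for $[s]_{\mathcal I}$. By definition,
$$D_{\mathcal I}=-g^Ts-\tfrac1{2\alpha}\|s\|^2-\sum_{i\in\mathcal I}\lambda_iE([x]_i,[s]_i).$$
Lemma 2.1(ii) and (2) give $\|[x+s]_i\|\le(1+1/\kappa_1)t_i$. By Lemma 2.2(i), the last sum is therefore at least $\frac{\kappa_1}{2(1+\kappa_1)}s^TWs$. With $c_0=\min\{1/\mu_{\max},\,\kappa_1/(1+\kappa_1)\}$, we obtain
$$D_{\mathcal I}\le-g^Ts-\tfrac{c_0}2s^THs\le\frac{g^TH^{-1}g}{2c_0}.$$
Since $g=e-Hd$, inequality (6) gives $(g^TH^{-1}g)^{1/2}\le\big(\sqrt{K/\mu_{\min}}+\sqrt2\big)\sqrt\delta$. ∎

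The matrix $W$ also aims the direction at the origin. If a group moves far inward, its sideways displacement is of second order, as (14) below shows. This is the source of the threshold $p=2$.

**Lemma 4.7.** *Under Assumption C, every descent iteration lowers $F$ by at least $c\min\{\chi_k^2,\chi_k^{1+p/2}\}$.*

*Proof.* The decrease is at least $\eta\beta\delta$. By Lemma 4.6 and (7), $\delta\ge c\chi_k^2$. We may therefore assume that the iteration is short.

Let $\mathcal J=\{i\in\mathcal I:\beta'a_i<-t_i/2\}$. For $i\in\mathcal J$ we have $t_i<2\beta'\|[d]_i\|$, and hence $\|[g]_i\|\le2\|[d]_i\|/\kappa_1$ by (2). The identity $Wd=e-g-Bd$ and (6) then give $\|[Wd]_{\mathcal J}\|\le C\sqrt\delta$. By (5) and the Cauchy–Schwarz inequality,
$$\sum_{i\in\mathcal J}\lambda_i\beta'\|w_i\|=\beta'\sum_{i\in\mathcal J}t_i\|[Wd]_i\|\le2\beta'^2\|d\|\,\|[Wd]_{\mathcal J}\|\le C\beta'^2\delta.\tag{14}$$

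Suppose there is no near miss. Apply Lemma 2.2(ii) to the uncaptured groups outside $\mathcal J$, and Lemma 2.2(iii) to those in $\mathcal J$. With (5), (6), and (14), this gives
$$S(\beta')\le\beta'^2d^TWd+C\beta'^2\delta\le C\beta'^2\delta.$$
Then (8) forces $\beta'\ge c$, and the decrease is at least $c\chi_k^2$.

If some group has a near miss, it lies in $\mathcal J$. Then (9) and (14) give $\beta'^2\delta\ge c\gamma^p$. Hence $\beta\delta\ge c\gamma^{p/2}\sqrt\delta\ge c\chi_k^{1+p/2}$. ∎

These lemmas yield the upper bounds announced in the introduction.

**Theorem 4.1.** *Let $(\nu,T)=(\nu_B,(m+1)^2)$ under Assumption B, and let $(\nu,T)=(\nu_C,m+1)$ under Assumption C. For every $\epsilon\in(0,1]$, Algorithm 1 has the following properties.*

*(i) $N_\epsilon\le T\,(1+c_\downarrow+C\Delta_0\,\epsilon^{-\nu})$.*

*(ii) If $f$ is convex and $\{x:F(x)\le F(x_0)\}$ lies within distance $R$ of a minimizer, then $N_\epsilon\le C'\epsilon^{1-\nu}$, where $C'$ depends additionally on $m$, $\Lambda$, $R$, and $\Delta_0$.*

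*Proof.* Split the iterations before $N_\epsilon$ into blocks of $T$ consecutive iterations. Discard an incomplete final block, and the at most $c_\downarrow$ blocks in which $\alpha_k$ is reduced. We claim that a remaining block lowers $F$ by at least $c\sigma^\nu$, provided that $\sigma\in(0,1]$ and $\chi_k\ge\sigma$ throughout the block.

If the block contains a PG iteration, the claim follows from Lemma 4.1, (7), and $\nu\ge2$. Otherwise, no zero group becomes nonzero in the block, so it contains at most $m$ zeroing iterations. Under Assumption C it then contains a descent iteration, and Lemma 4.7 applies. Under Assumption B it contains at least $m(m+1)+1$ descent iterations, arranged in at most $m+1$ uninterrupted stretches. One stretch has length at least $m+1$, and Lemma 4.5 applies. This proves the claim, and the choice $\sigma=\epsilon$ proves (i).

For (ii), put $A=\max\{\Delta_0,\sqrt2(2\Lambda+R/\alpha_{\min})\}$. Lemma 2.1(iv) gives $\Delta_k\le A\chi_k$. For a block that ends with gap $\Delta^+$, the claim therefore applies with $\sigma=\max\{\epsilon,\Delta^+/A\}\le1$.

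Consider the blocks with $\sigma\in[2^j\epsilon,2^{j+1}\epsilon)$. After the first of them the gap is at most $2^{j+1}A\epsilon$, and each lowers it by at least $c(2^j\epsilon)^\nu$. Their number is thus at most $1+CA(2^j\epsilon)^{1-\nu}$. Sum over $0\le j\le\log_2(1/\epsilon)$ and use $\nu\geq2$. ∎

Together with Lemma 4.2, the theorem covers the choices $p=2$, curved $H_k$, and residual at most $\|g_k\|^{3/2}$ made in the code of [1], provided that the matrices $B_k$ are uniformly positive definite. We do not analyze the additional heuristics in that code.

### 4.2 Global and local convergence of Algorithm 2

In Algorithm 2 the capturing ball is proportional to the group itself. The matrix $W$ then controls the linearization error of every uncaptured group, and the step sizes are bounded away from zero.

**Theorem 4.2.** *Under Assumption C, all but at most $c_\downarrow$ iterations of Algorithm 2 satisfy*
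$$F(x_k)-F(x_{k+1})\ge c_*D(x_k,\alpha_k).\tag{15}$$
*The constant $c_*>0$ depends only on $L$, $\mu_{\min}$, $\mu_{\max}$, $K$, and the constants of the algorithm. Consequently:*

*(i) At most $c_\downarrow+2\Delta_0/(c_*\epsilon^2)$ iterations have $\|s_k\|>\epsilon$.*

*(ii) Under the hypotheses of Theorem 4.1(ii), $\Delta_k=O(1/k)$.*

*(iii) If $f$ is $\mu_f$-strongly convex, every iteration satisfying (15) has*
$$\Delta_{k+1}\le\left(1-\tfrac{c_*}4\min\{2,\alpha_{\min}\mu_f\}\right)\Delta_k.$$

*Proof.* In a Newton iteration, Lemma 2.2(v), (5), and (6) give $S(\beta)\le\beta^2\delta/\sin^3\theta$. By Lemma 4.3, every trial $\beta\le\hat\beta:=(1-\eta)/(C_0+\sin^{-3}\theta)$ is accepted. Thus $\beta_k\ge\min\{1,\xi\hat\beta\}$. By Lemma 4.6, the decrease is at least a constant multiple of $D_{\mathcal I_k}$. Lemma 4.1 gives the same for PG iterations that do not reduce $\alpha_k$. The selection rule ensures $D_{\mathcal I_k}\ge\varphi^2D/2$, which proves (15).

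Part (i) follows from $D\ge\|s_k\|^2/2$. For (ii), Lemma 2.1(iv) turns (15) into $\Delta_{k+1}\le\Delta_k-c'\Delta_k^2$ with $c'=\frac{c_*}2\min\{1/\Delta_0,\alpha_{\min}/R^2\}$. Hence $1/\Delta_k$ grows by at least $c'$ in each such iteration. For (iii), use Lemma 2.1(iv) with $R^2=2\Delta_k/\mu_f$. ∎

With exact solves, $c_*$ is independent of $n$, $m$, and the weights. Part (iii) needs no nondegeneracy. Under the local hypotheses of [1], the fast final rate is also retained.

**Theorem 4.3.** *Let $f$ be strongly convex with a locally Lipschitz Hessian. Let $x_*$ be the minimizer of $F$ and $\mathcal S$ its set of nonzero groups, and assume that $\|\nabla_if(x_*)\|<\lambda_i$ for $i\notin\mathcal S$. Run Algorithm 2 with $\eta<1/2$, $q\in[3/2,2]$, $H_k=\nabla^2_{\mathcal I_k\mathcal I_k}F(x_k)$, and $\mathcal I_k$ equal to all of $\mathcal I_k^{\rm cg}$ or $\mathcal I_k^{\rm pg}$. If the run is infinite, then $x_k$ eventually has support $\mathcal S$, and $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^q)$.*

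*Proof.* By Lemma 4.2 and Theorem 4.2, $x_k\to x_*$, and $\alpha_k$ is eventually constant. Continuity then shows, for large $k$, that $\mathcal I_k^{\rm cg}=\mathcal S$ and that $[x_k+s_k]_i=0$ for $i\notin\mathcal S$. If a group outside $\mathcal S$ is still nonzero, convergence forces a later PG iteration. Its unit step zeroes all such groups. From then on $\chi_k^{\rm pg}=0$, so only Newton iterations occur. Since $d_k\to0$, eventually no group is captured.

The rest is the usual inexact Newton argument [14]. The quantities $\gamma_k$, $\|d_k\|$, and $\|x_k-x_*\|$ are comparable, and $e_k=o(\gamma_k)$. Hence $F(x_k+d_k)-F(x_k)=-\frac12\delta_k+o(\delta_k)$, and the unit step is accepted. Then $\gamma_{k+1}\le\|e_k\|+O(\|d_k\|^2)=O(\gamma_k^q)$. ∎

## 5 Worst-Case Results

We now show that the exponents in Theorem 4.1 cannot be lowered. Each case of Lemma 4.4 corresponds to a cycle of period two. In this section $\epsilon$ is sufficiently small, and $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$.

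### 5.1 Common setup

Fix $j\in\{0,1,2\}$. Every instance has unit weights and the form

$$F=\Phi+\tfrac12\epsilon^j(z-1)^2-z+|z|,$$

where $z$ is a scalar group and $\Phi$ depends on the other variables. For $z>0$, the derivative with respect to $z$ is $b:=\epsilon^j(z-1)$. We start with $b=\vartheta\epsilon$ for a constant $\vartheta\in(1,2]$, and follow the run while $b\ge\epsilon$. To leave this range, $z$ must fall by more than $(\vartheta-1)\epsilon^{1-j}$.

In all our runs $\alpha_k=\alpha_0$ and $\|g_k\|,\|d_k\|=O(\epsilon)$. Since $z\ge1$, this group belongs to $\mathcal I_k^{\rm cg}$, is never captured, and is positive at every trial point. Its PG step is $-\alpha_0b$, so $\chi_k\ge\alpha_0\epsilon$.

Exact solves satisfy (4) by the Cauchy–Schwarz inequality. Also, for a nonzero group,

$$u_i^T\nabla_iF(x)<t_i\quad\Longrightarrow\quad[x+s]_i\ne0,\tag{16}$$

because $u_i^T([x]_i-\alpha\nabla_if(x))=\alpha\lambda_i+t_i-\alpha u_i^T\nabla_iF(x)$.

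### 5.2 Two instances

In the first instance, one small group zigzags across a ray.

**Lemma 5.1.** *For every $p>0$ there is an instance with $\nabla^2f=\operatorname{diag}(1,1,\epsilon^j)$ on which, with $H_k=I$ and exact solves, each iteration with $b\ge\epsilon$ lowers $z$ by $O(\epsilon^{1+\min\{p,1\}})$.*

*Proof.* Choose constants $a>0$ and $\vartheta\in(1,2]$ such that
$$\eta a^2<1-\eta\quad\text{and}\quad(1-\eta)\vartheta^2<(1-\xi+\eta)a^2.\tag{17}$$
This is possible because $\xi<1$. Let $\beta_*$ be the least power of $\xi$ that is at least $A\epsilon^{\min\{p,1\}}$, where $A$ is a large constant. Define $t>0$ and a small angle $\phi>0$ by
$$\frac{2t}{1+t}=\beta_*,\qquad(1+t)\sin\phi=a\epsilon.$$
For one group $v\in\mathbb R^2$, let
$$\Phi(v)=\|v\|+\tfrac12\|v\|^2-(1+t)v_1\cos\phi.$$
At the points $v^\pm=t(\cos\phi,\pm\sin\phi)$, we have $\nabla\Phi=(0,\pm a\epsilon)$.

Start at $v^+$. We have $\gamma\le(a+2)\epsilon$ and $t\ge\beta_*/2$, so (2) and (3) hold if $A$ is large. The radial derivative is $a\epsilon\sin\phi=O(\epsilon^2)$, so (16) applies. Hence $\mathcal I^{\rm pg}=\emptyset$, and we take $\mathcal I=\mathcal I^{\rm cg}$ and $d=-g$. Along this direction $v_1=t\cos\phi>t\sin\theta$, so $v$ is never captured.

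Let $\psi(\beta)$ be the change in $\Phi$ at step size $\beta$. The step $\beta_*$ takes $v^+$ to $v^-$, so $\psi(\beta_*)=0$ and $\psi'(\beta_*)=a^2\epsilon^2$. By convexity, $\psi(\beta)\ge(1-\xi)\beta a^2\epsilon^2$ for all $\beta\ge\beta_*/\xi$. The acceptance test reads
$$\psi(\beta)/\beta+\eta a^2\epsilon^2\le\left(1-\eta-\tfrac12\epsilon^j\beta\right)b^2.$$
For $b\in[\epsilon,\vartheta\epsilon]$, (17) shows that it fails for every $\beta\ge\beta_*/\xi$ and holds at $\beta_*=o(1)$. The iteration thus moves $v$ to $v^-$ and lowers $z$ by $\beta_*b$. By symmetry, the argument repeats. ∎

In the second instance, two small groups exchange positions, and the inward-moving one narrowly misses its ball each time.

**Lemma 5.2.** *Let $p>2$ and $\mu_{\min}<1<\mu_{\max}$. For each of Assumptions B and C, there is an instance with $n=5$ and a run with exact solves in which each iteration with $b\ge\epsilon$ lowers $z$ by $O(\epsilon^{p/2})$.*

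*Proof.* Put $\vartheta=2$ and $\varrho=(1-\xi)/2$. Fix $\varsigma>0$ such that
$$\varsigma<\frac{\varrho^2}{2\max\{1,\kappa_1\}},\qquad\mu_{\min}\le1-3\varsigma,\qquad1+3\varsigma\le\mu_{\max}.$$
Let $\beta_*$ be the least power of $\xi$ that is at least $A\epsilon^{p/2-1}$, and put $t=\varsigma\epsilon\beta_*$. Choose the constant $A$ so large that
$$\varsigma t^2>\kappa_2(3\epsilon)^p.\tag{18}$$
Since $p>2$, we have $\beta_*=o(1)$ and $t=o(\epsilon)$. In $\mathbb R^2$, define
$$U=(t,0),\qquad V=(\varrho t,\varsigma t^2),\qquad\Phi_0(v)=\|v\|-v_1+\tfrac\varsigma2\|v-U\|^2.$$
Take two groups $v,v'\in\mathbb R^2$, let $\Phi=\Phi_0(v)+\Phi_0(v')$, and start at $(v,v')=(U,V)$.

*Partition.* We have $\Phi_0\ge0=\Phi_0(U)$, $\nabla\Phi_0(U)=0$, and $\|V-U\|\le t$. The angle between $U$ and $V$ is at most $\varsigma t/\varrho$, so
$$\|\nabla\Phi_0(V)\|\le2\varsigma t/\varrho<\varrho t/\max\{1,\kappa_1\}.$$
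Thus both groups satisfy (2) and the hypothesis of (16). Moreover $\gamma\le3\epsilon$, so (18) implies (3). Hence $\mathcal I^{\rm pg}=\emptyset$, and we take $\mathcal I=\mathcal I^{\rm cg}$. Convexity also gives $\Phi_0(V)\le t^2$.

*Direction.* Here $g=(0,\nabla\Phi_0(V),b)$. We show that
$$d=\big((V-U)/\beta_*,\ (U-V)/\beta_*,\ -b\big)$$
solves an admissible Newton system. Its first two blocks have norm at most $\varsigma\epsilon$, so $\|d+g\|\le2\varsigma\epsilon$. Since $|\det(U,V)|=\varsigma t^3$, formula (5) gives, for each planar group,
$$\|[Wd]_i\|=\frac{\varsigma t^3}{t_i^2\beta_*}\le\frac{\varsigma^2\epsilon}{\varrho^2}\le\frac{\varsigma\epsilon}2.$$
Let $h=-g-d$ under Assumption B, and $h=-g-d-Wd$ under Assumption C. In both cases $\|h\|\le3\varsigma\epsilon\le3\varsigma\|d\|$. A scaled reflection provides a symmetric matrix $M$ with $Md=h$ and $\|M\|\le3\varsigma$. Then $H=I+M$, respectively $H=(I+M)+W$, is admissible and satisfies $Hd=-g$.

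*No capture.* The line through $U$ and $V$ lies at distance $\varsigma t^3/\|V-U\|\ge\varsigma t^2$ from the origin. The group at $U$ has zero gradient, so its ball has radius at most $\kappa_2\gamma^p<\varsigma t^2$. The group at $V$ moves away from the origin, because $V^T(U-V)>0$.

*Step size.* Let $\beta=\tau\beta_*$ with $\tau\ge1/\xi$. The first coordinate of $v$ becomes $t(1-\tau(1-\varrho))\le-\varrho\tau t$, so $\Phi_0(v)\ge2\varrho\tau t$. The change in $F$ is then at least
$$2\varrho\tau t-t^2-\beta b^2\ge2\varrho\tau t-t^2-4\tau t\epsilon/\varsigma>0,$$
and the trial is rejected. At $\beta_*$ the two groups exchange positions, and $F$ falls by $\beta_*b^2(1-o(1))$. Since $\delta=b^2+O(t\epsilon)=b^2(1+o(1))$, this trial is accepted. It lowers $z$ by $\beta_*b=O(\epsilon^{p/2})$. By symmetry, the argument repeats. ∎

### 5.3 Lower bounds

The two instances give the converse of Theorem 4.1 for all values of the algorithm's constants.

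**Theorem 5.1.** *Fix the constants of Algorithm 1, numbers $\mu_{\min}<1<\mu_{\max}$, and one of Assumptions B and C, with corresponding exponent $\nu$. There are $c,C>0$ such that, for every sufficiently small $\epsilon$, each of the following occurs for some instance and some run with exact solves that satisfies the assumption:*

*(i) $\Delta_0\le C$ and $N_\epsilon\ge c\,\epsilon^{-\nu}$.*

*(ii) $\Delta_0\le C$, $R\le C$, and $N_\epsilon\ge c\,\epsilon^{1-\nu}$.*

*(iii) $\Delta_0\le C$, $f$ is $c$-strongly convex, and $N_\epsilon\ge c\,\epsilon^{2-\nu}$.*

*In each case $n\le5$, all weights equal one, and $f$ is a convex quadratic with diagonal Hessian and $L\le1$.*

*Proof.* Under Assumption B, use Lemma 5.1 if $p\le4$ and Lemma 5.2 if $p>4$. Under Assumption C, use Lemma 5.2 if $p>2$. If $p\le2$, use the variable $z$ alone, with $\vartheta=2$ and $B_k=1$. In every case an iteration lowers $z$ by $O(\epsilon^{\nu-1})$. Hence $\chi_k\ge\alpha_0\epsilon$ for the first $c\,\epsilon^{2-j-\nu}$ iterations.

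Where present, $\Phi$ is strongly convex with a modulus independent of $\epsilon$, and its initial gradient is $O(\epsilon)$. Thus $\Delta_0=O(\epsilon^{2-j})$. Since $f$ is $c\epsilon^j$-strongly convex, we may take $R=O(\epsilon^{1-j})$. The choices $j=2,1,0$ give (i), (ii), and (iii) for the tolerance $\alpha_0\epsilon/2$. Rescaling $\epsilon$ completes the proof. ∎

Part (iii) shows that, with bounded matrices, no $p>0$ gives a linear rate that is uniform over well-conditioned problems. This holds even when $\nabla^2f=I$, as in Lemma 5.1 with $j=0$, where one PG step with $\alpha=1$ solves the problem.

**Remark 5.1 (exact Hessians).** For $p>2$, the lower bounds under Assumption C persist with $H_k=\nabla^2F(x_k)$ if $f$ may be nonquadratic. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$, and equal to $0$ on $[0,\infty)$. At each of the finitely many iterates in Lemma 5.2, add to $f$ the function
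$$x_k+h\mapsto\tfrac12\,\psi\big(\tau\log(\|h\|/\tau)\big)\,h^T(B_k-\nabla^2f)h.$$
It is smooth, is supported in a ball of radius $\tau$, and has Hessian $\psi(\cdot)(B_k-\nabla^2f)+O(\tau)$ as $\tau\to0$. For small $\tau$, the new loss has $L\le2$, keeps at least half of its modulus of strong convexity, and has Hessian $B_k$ at $x_k$. Its values and gradients at all iterates and trial points are unchanged, so the run is the same. The Lipschitz constant of the new Hessian is not bounded uniformly in $\epsilon$.

**Remark 5.2 (the residual condition is needed).** Let $q=\mu_k=1$ and $\eta<1/2$. Then (17) can be met with $a>\vartheta$. In Lemma 5.1, take $H=I+W$ and $d=-\beta_*g$. We have $\beta_*\|H\|=2$ and $\beta_*g^THg\ge2a^2\epsilon^2\cos^2\phi\ge\gamma^2$, and these two facts imply (4). The unit step now reproduces the zigzag. With such loose solves, curved matrices therefore have exponent at least $2+\min\{p,1\}$.

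Our last result shows that accepting zeroing steps without sufficient decrease costs a factor of order $m$.

**Theorem 5.2.** *Let $p>1$, $\alpha_0=1$, $\eta\le1/2$, and $m\ge8$. For every sufficiently small $\epsilon$, there is an instance with a convex quadratic $f$, $m$ scalar groups of unit weight, $L=1$, and $\Delta_0\le3$ on which some run of Algorithm 1 has*
$$N_\epsilon\ge\frac{m-2}{6\epsilon^2}.$$
*The run uses exact solves and satisfies both assumptions with $\mu_{\min}=1/11$ and $\mu_{\max}=4$.*

*Proof.* Take $j=\vartheta=2$ and $t=\epsilon\sqrt{6/(m-2)}\le\epsilon$. Let
$$\Phi=\tfrac12(y-1)^2-y+|y|+\sum_{i=1}^{m-2}\Big(\tfrac12(v_i-t)^2-v_i+|v_i|\Big).$$
All groups are scalar, so $W=0$. We maintain $y=1\pm\epsilon$ and $v_i\in\{0,t\}$, starting with every $v_i=t$.

Since $p>1$, all nonzero variables lie in $\mathcal I^{\rm cg}$ for small $\epsilon$. If $l$ of the $v_i$ vanish, then $(\chi^{\rm pg})^2=lt^2$ and $(\chi^{\rm cg})^2=\epsilon^2+b^2\in[2\epsilon^2,5\epsilon^2]$. We always let $\mathcal I$ be all of $\mathcal I^{\rm pg}$ or $\mathcal I^{\rm cg}$.

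In a PG iteration, the unit step restores every $v_i$ to $t$. It lowers $F$ by $lt^2/2\ge\eta lt^2$, so it is accepted.

In a Newton iteration, $l<m-2$, so some $v_i$ equals $t$. Let $d$ change this $v_i$ by $-t$, reflect $y$ about $1$, and change $z$ by $-t^2/\epsilon$. Then $\delta\ge2\epsilon^2$, $\gamma^2\le5\epsilon^2$, and $\|d\|^2\le6\epsilon^2$. The BFGS matrix
$$H=I-\frac{dd^T}{\|d\|^2}+\frac{gg^T}{\delta}$$
satisfies $Hd=-g$. It is positive definite, has norm at most $7/2$, and has determinant $\delta/\|d\|^2\ge1/3$. At most two of its eigenvalues differ from $1$, so its spectrum lies in $[1/11,4]$. At $\beta=1$ only $v_i$ is captured, and $F$ changes by at most $\frac12t^2-t^2+\frac12t^4\le0$. The step is accepted.

Thus each iteration lowers $z$ by at most $6\epsilon/(m-2)$. Meanwhile $\chi_k>\epsilon$ until $z$ has fallen by more than $1/\epsilon$. ∎

With these constants, Assumption C, and $1<p\le2$, Theorems 4.1(i) and 5.2 show that the worst case of Algorithm 1 is $\Theta(m\epsilon^{-2})$. Algorithm 2 needs only $O(\epsilon^{-2})$ iterations.

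## 6 Conclusion

We determined the worst-case exponent of FaRSA-Group for every $p$, both for the matrices assumed in its complexity theory and for those used in practice. Two mechanisms account for the answer. Zigzagging of a small group contributes the exponent $2+\min\{p,1\}$, and is removed by the Hessian of the regularizer. Narrowly missing the capturing ball contributes the exponent $1+p/2$, and is removed by making the ball proportional to the group. With both remedies, no safety radius is needed.

Two questions about Algorithm 1 remain open. We have no upper bound matching Theorem 5.1(iii) for strongly convex problems, and we have not determined the exact dependence on $m$ under Assumption B. We have also not tested Algorithm 2 numerically.

## Appendix A. Proofs

**Proof of Lemma 2.1.** (i) Each $Q_i$ is $(1/\alpha)$-strongly convex and vanishes at $0$, which gives the first inequality. For the second, add the bounds
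$$f(x+\beta P_{\mathcal I}s)-f(x)\le\beta\nabla f(x)^TP_{\mathcal I}s+\tfrac12L\beta^2\|[s]_{\mathcal I}\|^2$$
and
$$r(x+\beta P_{\mathcal I}s)-r(x)\le\beta\big(r(x+P_{\mathcal I}s)-r(x)\big).$$

(ii) The function $Q_i$ has gradient $\nabla_iF(x)$ at $0$. By strong convexity, its minimizer has norm at most $\alpha\|\nabla_iF(x)\|$.

(iii) A move of length $\tau$ along $-\nabla f(x)$ lowers $F$ by at least $\tau(\|\nabla f(x)\|-\Lambda)-L\tau^2/2$. This cannot exceed $\Delta(x)$. Maximize over $\tau\ge0$.

(iv) Let $x_*$ be the given minimizer. The vector $v=-\nabla f(x)-s/\alpha$ belongs to $\partial r(x+s)$, so $\|v\|\le\Lambda$. Convexity of $f$ and $r$ gives
$$F(x_*)\ge F(x)+\big(r(x+s)-r(x)-v^Ts\big)-s^T(x_*-x)/\alpha\ge F(x)-(2\Lambda+R/\alpha)\|s\|.$$
Evaluating the model at $\tau(x_*-x)$, for $\tau\in[0,1]$, gives $D\ge\tau\Delta(x)-\tau^2R^2/(2\alpha)$. Take $\tau=\min\{1,\alpha\Delta(x)/R^2\}$. ∎

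**Proof of Lemma 2.2.** Since $\|v+h\|^2=(t+a)^2+\|w\|^2$, we have
$$E(v,h)\,\big(\|v+h\|+t+a\big)=\|w\|^2.$$
The second factor lies between $2(t+a)$ and $2\|v+h\|$. This gives (i) and (ii).

If $a\ge-t$, then $\|v+h\|\le t+a+\|w\|$, which is the first bound in (iii). The second bound follows from the first when $\|h\|\ge t/2$, and from (ii) when $\|h\|<t/2$.

In (iv), the segment contains the point $v+(t/|a|)h=(t/|a|)w$, and $t/|a|<1$.

For (v), the second derivative of $\tau\mapsto\|v+\tau h\|$ is $t^2\|w\|^2/\|v+\tau h\|^3$. On $[0,1]$ this is at most $\|w\|^2/(t\sin^3\theta)$. Apply Taylor's theorem. ∎
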